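\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Good}{\mathcal{G}}

\title{The Max $K$-Armed Bandit with Many Good Arms:\\ Tight Bounds on the Discovery Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Max $K$-Armed Bandit problem, an agent samples $K$ unknown distributions in search of one reward within $\epsilon$ of the largest possible. David and Shimkin analyzed a multi-arm strategy, which gains when the bad arms are far from the best, and a unified-arm strategy, which gains when the good arms are numerous. We determine how far the two gains can be combined. We define an explicit complexity $D\le H/m$, where $H$ is their complexity term and $m$ is the number of optimal arms. For every vector of maximal rewards, order $D$ samples may be needed before an $\epsilon$-optimal reward is drawn. The best guarantee that one algorithm can give on all instances, at confidence $1-\delta$, is $\Theta(D\ln K\ln(1/\delta))$. The lower bound applies to algorithms that know $\epsilon$ and the tail bound. The matching algorithm knows neither, and it only compares rewards.
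\end{abstract}

\section{Introduction}
In the usual multi-armed bandit problem an arm is judged by its mean. In the Max $K$-Armed Bandit (Max-Bandit) problem only the best single reward counts. An arm is then a source of items, such as a supplier or an employment agency, and the agent wants one item whose value is within $\epsilon$ of the best available.

The problem goes back to \cite{CS,SS}. Regret versions were studied in \cite{CV,NLB,BRK}. The PAC theory is due to David and Shimkin \cite{DS15,DS16}, who assume a known lower bound $G(x)$ on the probability that an arm lands within $x$ of its own maximum. Let $\Delta_k$ be the gap between the overall maximum and the maximum of arm $k$, and let
\[
H=\sum_k\frac{1}{G(\max(\epsilon,\Delta_k))}.
\]
Their Max-CB algorithm stops after $H\ln(1/\delta)$ samples, up to a logarithmic factor. For concave $G$ they prove a lower bound of this form, with the term of one optimal arm left out. They observe that these bounds grow when optimal arms are added, so that sampling arms uniformly at random (the unified-arm approach) can do better. They close by asking whether one algorithm can have the benefits of both approaches, and whether the known tail bound can be relaxed.

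Additional good arms make it harder to certify that an item is $\epsilon$-optimal, but easier to obtain one. We therefore study the \emph{discovery time}, the first time at which an $\epsilon$-optimal reward is drawn. Suppose that $m$ arms are optimal and the others have gaps of at least $\epsilon$. The worst-case cost is $K/G(\epsilon)$. The multi-arm approach reduces it to $H$, and the unified-arm approach divides it by $m$. Attaining the better of the two is a matter of interleaving. The question is whether the gains multiply, giving $H/m$.

We show that they do, at a price of order exactly $\ln K$. The results are stated in terms of a quantity $D$ that extends $H/m$ to arbitrary gaps.
\begin{itemize}
\item For every vector of maximal rewards there is an instance that requires $\Omega(D)$ samples, even from an agent that knows it up to the labels of the arms (Theorem~\ref{thm:profile}).
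\item Every algorithm needs $\Omega(D\ln K\ln(1/\delta))$ samples on some instance (Theorem~\ref{thm:log}). Both lower bounds cover all power tails $G(x)=Ax^\beta$, including the non-concave ones.
\item One comparison-based algorithm needs $O(D\ln K\ln(1/\delta))$ samples on every instance and for every $\epsilon$, without being given $\epsilon$ or a tail bound (Theorem~\ref{thm:alg}). This can be almost quadratically faster than both earlier approaches (Example~\ref{ex:one}).
\end{itemize}

The closest earlier results concern arms that are judged by their means. Katz-Samuels and Jamieson \cite{KJ} introduced the sample complexity of finding a good arm without verifying it. They and Zhao et al.\ \cite{ZSSJ} obtain analogues of $H/m$ up to polylogarithmic factors. The upper bound of \cite{ZSSJ} counts the $\epsilon/2$-good arms, while the lower bound of \cite{KJ} counts the $\epsilon$-good arms. In our model these two counts can both be wrong by polynomial factors (Example~\ref{ex:two}). To cope with many arms, both papers follow Hyperband \cite{HB} in running a base algorithm on logarithmically many subsample sizes. Our algorithm uses one weighted population of arms instead, which is why only one logarithm appears. The cost of not knowing $m$ has been studied for cumulative regret in \cite{ZN,HCMC,JDZZG}. We know of no earlier bounds of the present kind for the Max-Bandit problem.

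Section~\ref{sec:model} defines the model and $D$. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:comp} compares it with the algorithms of \cite{DS15}, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

\section{Model Definition}\label{sec:model}
There are $K\ge2$ arms. At each step a possibly randomized algorithm selects an arm $k$ and observes an independent copy of a real random variable $X_k$. The essential supremum $\mu_k^*$ of $X_k$ is finite. We put $\mu^*=\max_k\mu_k^*$ and $\Delta_k=\mu^*-\mu_k^*$. Given constants $A,\beta,\epsilon_0>0$ with $A\epsilon_0^\beta\le1$, let
\[
G(x)=A\min(x,\epsilon_0)^\beta,\qquad x\ge0 .
\]
Note that $G(2x)\le2^\beta G(x)$. The following is the assumption of \cite{DS15}.

\begin{assumption}\label{ass}
$P(X_k>\mu_k^*-x)\ge G(x)$ for every arm $k$ and every $x>0$.
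\end{assumption}

Fix $\epsilon\in(0,\epsilon_0]$ and call $\theta=\mu^*-\epsilon$ the \emph{target}. The discovery time $\tau$ is the first step at which a reward exceeds $\theta$, with $\tau=\infty$ if there is no such step. We measure performance by
\[
N_\delta=\inf\{n: P(\tau>n)\le\delta\}.
\]
An algorithm that stops at a finite random time $T$ is \emph{$(\epsilon,\delta)$-correct} if $P(\tau\le T)>1-\delta$, and $E[T]$ is its sample complexity.

Arm $g$ is \emph{good} if $\mu_g^*>\theta$, and \emph{optimal} if $\mu_g^*=\mu^*$. Let $\Good$ be the set of good arms, let $r=|\Good|$, and let $m$ be the number of optimal arms. For $g\in\Good$ and $x\le\theta$ put $w_g(x)=1/G(\mu_g^*-x)$. Under Assumption~\ref{ass},
\begin{equation}\label{eq:w}
w_g\text{ is positive and nondecreasing, and }\ P(X_g>x)\ge1/w_g(x)\ \text{ for all }x\le\theta .
\end{equation}
Define
\begin{equation}\label{eq:D}
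W_g=w_g(\theta),\qquad H_g=\sum_{k=1}^K w_g\bigl(\min(\mu_k^*,\theta)\bigr),\qquad \frac1D=\sum_{g\in\Good}\frac1{H_g}.
\end{equation}
The $k$th term of $H_g$ bounds the expected time that arm $g$ needs to overtake arm $k$ or to pass the target. Thus $1/H_g$ can be read as a rate of discovery through arm $g$, and $1/D$ adds these rates.

Uniform sampling passes the target with probability at least $1/U$ per step, where $U=K/\sum_{g\in\Good}W_g^{-1}$. We have $rW_g\le H_g\le KW_g$ and $W_g\ge1$, and $H_g=H$ for an optimal arm $g$. Hence
\[
1\le D\le\min(H/m,\,U),
\]
and $D=H/m$ when every good arm is optimal.

\section{Lower Bounds}\label{sec:lower}
In this section the algorithm may know $A,\beta,\epsilon_0,\epsilon$ and $\delta$. The first result shows that $D$ cannot be improved for any vector of maximal rewards.

\begin{theorem}\label{thm:profile}
For every vector $(\mu_1^*,\dots,\mu_K^*)$ there are distributions with these maxima that satisfy Assumption~\ref{ass} and have the following property. If the arms are labeled by a uniformly random permutation, then for every algorithm and every $n$,
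\[
P(\tau\le n)\le 2^{\beta+3}\,\frac nD .
\]
In particular, $N_\delta\ge(1-\delta)2^{-\beta-3}D$ for some labeling.
\end{theorem}

The proof is in Appendix A. It exchanges the labels of two arms, as in the permutation lower bounds of \cite{SJR,KJ}.

The second result shows that no single algorithm attains $D$ on all instances. It remains true when an upper bound on $D$ is given in advance. Let $\mathcal C(\bar D)$ be the class of $K$-armed instances that satisfy Assumption~\ref{ass} and have $D\le\bar D$.

\begin{theorem}\label{thm:log}
Let $K\ge16$, $A\epsilon_0^\beta\le1/2$ and $c_\beta=4^{-\beta}/60$. There is a number $\bar D$ such that the following hold for all $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every algorithm, some instance in $\mathcal C(\bar D)$ has
\[
N_\delta\ge c_\beta\,\bar D\,\ln K\,\ln(1/\delta).
\]
If $\epsilon\le\frac12\epsilon_0K^{-1/\beta}$, the instance can be chosen with every good arm optimal, so that $D=H/m$.
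\item[(b)] There is an instance in $\mathcal C(\bar D)$ on which every algorithm that is $(\epsilon,\delta)$-correct throughout $\mathcal C(\bar D)$ has $E[T]\ge c_\beta\,\bar D\,\ln K\,\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. It arranges the arms in about $\ln K$ groups with geometrically varying sizes and gaps, and hides the good arms in one group. This arrangement is adapted from the fixed-budget lower bound of Carpentier and Locatelli \cite{CL}, which concerns the error exponent with a single best arm. Here the number of good arms varies with the group, so that all the alternatives have comparable $D$. As a result the logarithm appears at every confidence level, including constant confidence.

\section{Algorithm}\label{sec:alg}
The algorithm keeps a weight on each arm and works in phases. A phase selects a random level $x$ and tries to remove the arms that cannot exceed $x$, while leaving the other weights unchanged in expectation. Keeping only the samples that exceed $x$ would not achieve this, because it favors an arm that often exceeds $x$ slightly over an arm that rarely exceeds it but has a higher maximum. Each such sample is therefore weighted by the time its arm needs to exceed $x$ again.

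The population scheme is in the spirit of ``go with the winners'' \cite{AV} and adaptive multilevel splitting \cite{CG}. The use of a truncated waiting time as an importance weight is the geometric resampling of Neu and Bart\'ok \cite{NB}.

\begin{algorithm}[ht]
\caption{Weighted Eliminator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta\in(0,1/2]$. Let $L=\lceil\log_{3/2}(12K)\rceil$ and $R=\lceil4\ln(1/\delta)\rceil$.
\STATE For $b=1,2,4,\dots$, perform $R$ independent sweeps of size $b$. Abort a sweep once it has used $48b(L+1)$ samples.
\STATE \textbf{Sweep of size $b$:} Set $\nu(k)=1$ for all $k$. For $j=0,\dots,L$, perform steps 4--7 (phase $j$).
\STATE Let $M=\sum_k\nu(k)$. If $M=0$, end the sweep.
\STATE Draw two arms $k',k''$ independently from $\nu/M$ and take $b$ fresh samples for each. Let $x$ be the smaller of the two sample maxima.
\STATE For $i=1,\dots,b$, draw an arm $k_i$ from $\nu/M$ and sample it once. If the reward is at most $x$, set $Y_i=0$. Otherwise sample $k_i$ until another reward exceeds $x$, but at most $b$ more times, and let $Y_i$ be the number of these additional samples.
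\STATE Replace $\nu$ by $\nu'$, where $\nu'(k)=\frac Mb\sum_{i:k_i=k}Y_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ with the following property. Take any reward distributions with finite maxima, any target $\theta<\mu^*$, and any functions $w_g$ that satisfy \eqref{eq:w}. Define $D$ by \eqref{eq:D}. Then Algorithm~\ref{alg} satisfies
\[
N_\delta\le C\,D\,\ln K\,\ln(1/\delta).
\]
With input $\delta=1/4$ it also satisfies $E[\tau]\le C\,D\ln K$.
\end{theorem}

The choice $w_g(x)=1/P(X_g>x)$ is always allowed. So the theorem needs no tail assumption, and the algorithm profits from tails that are heavier than Assumption~\ref{ass} guarantees.

\begin{corollary}\label{cor}
Let $K\ge16$, $A\epsilon_0^\beta\le1/2$ and $\delta\le1/2$. Over the instances that satisfy Assumption~\ref{ass},
\[
c_\beta\ln K\ln(1/\delta)\ \le\ \inf_{\mathrm{algorithms}}\ \sup_{\mathrm{instances}}\ \frac{N_\delta}{D}\ \le\ C\ln K\ln(1/\delta).
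\]
The bound of Theorem~\ref{thm:log}(b) is also tight up to a factor that depends only on $\beta$.
\end{corollary}
\begin{proof}
The display combines Theorems~\ref{thm:log}(a) and~\ref{thm:alg}. For the last claim, run Algorithm~\ref{alg} with input $\delta/2$ and stop after $\lceil C\bar D\ln K\ln(2/\delta)\rceil$ samples.
\end{proof}

To prove Theorem~\ref{thm:alg}, we first show that the total weight decays geometrically. We then show that the levels rarely get too high for a good arm while the total weight is large. Finally, we deduce that with constant probability the good arms keep enough weight until the total has become small.

The three lemmas concern one sweep without the abort rule. We write $\nu_j$ and $M_j$ for the weights and their sum at the start of phase $j$, and $x_j$ for its level. Once all the weights vanish, they remain zero. When discussing one phase we condition on the past, assume $M>0$, drop the index $j$, and mark updated quantities with a prime.

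\begin{lemma}\label{lem:phase}
Let $q_k=P(X_k>x)$, with $x$ held fixed. Then
\[
E[Y_i\mid x,k_i=k]=1-(1-q_k)^b,\qquad E[Y_i^2\mid x,k_i=k]\le2/q_k,
\]
and $E[\nu'(k)\mid x]=\nu(k)\bigl(1-(1-q_k)^b\bigr)$. Moreover, $E[M']\le\frac23M$, and a phase uses at most $4b$ samples in expectation.
\end{lemma}
\begin{proof}
With probability $q_k$, the variable $Y_i$ is a geometric variable with parameter $q_k$ truncated at $b$. Otherwise it is zero. Its mean is $q_k\sum_{s=0}^{b-1}(1-q_k)^s$, and for $q_k>0$ its second moment is at most $q_k\cdot2/q_k^2$. This gives the three formulas and the bound on the number of samples.

Next, $\sum_k\frac{\nu(k)}M(1-(1-q_k)^b)$ is the probability that the maximum of $b$ samples from an arm drawn from $\nu/M$ exceeds $x$. Thus $E[M']/M=P(V_3>\min(V_1,V_2))$ for three i.i.d.\ variables $V_1,V_2,V_3$. By symmetry this is at most $2/3$.
\end{proof}

Let $a_j$ be the indicator that $M_0,\dots,M_j$ all exceed $r$ and that no reward above $\theta$ was drawn before phase $j$. The level is an observed reward, so $a_{j+1}\le a_j\ind{x_j\le\theta}$. For $g\in\Good$ define
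\[
\xi_{g,j}=\begin{cases}\nu_j(g)\,M_j\,w_g(x_j)&\text{if $a_j=1$ and $x_j\le\theta$,}\\0&\text{otherwise.}\end{cases}
\]
The next bound does not grow with the number of phases.

\begin{lemma}\label{lem:levels}
If $g\in\Good$ and $b\ge40W_g$, then $\sum_jE[\xi_{g,j}]\le20H_g$.
\end{lemma}
\begin{proof}
Put $h(k)=w_g(\min(\mu_k^*,\theta))\le W_g$ and $S(u)=\sum_{k:h(k)>u}\nu(k)\le M$. Let $\Psi(s,t)=st/(s+t)$, with $\Psi(0,0)=0$, and define
\[
\Phi(\nu)=\int_0^{W_g}\Psi(S(u),M)\,du,\qquad \Xi=\int_0^{W_g}\frac{S(u)^2}{M}\,du .
\]
The level $x$ is at most the maximal reward of each of the arms $k',k''$. These two arms are independent, so
\begin{equation}\label{eq:pivot}
M\,E\bigl[w_g(x)\ind{x\le\theta}\bigr]\le M\,E\bigl[\min(h(k'),h(k''))\bigr]=\Xi .
\end{equation}

The function $\Psi$ is jointly concave and is nondecreasing in each argument. For $0\le s\le t$ with $t>0$,
\[
\Psi(s,t)-\Psi\bigl(s,\tfrac23t\bigr)=\frac{s^2t}{(s+t)(3s+2t)}\ge\frac{s^2}{10t}.
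\]
Lemma~\ref{lem:phase} gives $E[S'(u)]\le S(u)$ and $E[M']\le\frac23M$. By Jensen's inequality,
\begin{equation}\label{eq:drift}
E[\Phi(\nu')]\le\Phi(\nu)-\Xi/10 .
\end{equation}

We need a version of \eqref{eq:drift} weighted by $\nu'(g)$. The function $\Phi$ is nondecreasing in each weight. Since $\partial_s\Psi+\partial_t\Psi=(s^2+t^2)/(s+t)^2\le1$, adding weight $y$ to one arm increases $\Phi$ by at most $yW_g$. Let $\nu''\le\nu'$ be the vector obtained in step 7 when the term $i=1$ is omitted. Then
\[
\Phi(\nu')\le\Phi(\nu'')+W_gMY_1/b,
\]
and $\nu''$ is independent of $(k_1,Y_1)$ given $x$. For $x\le\theta$, symmetry in $i$, Lemma~\ref{lem:phase} and \eqref{eq:w} give
\begin{align*}
E[\nu'(g)\Phi(\nu')\mid x]&=M\,E\bigl[\ind{k_1=g}\,Y_1\,\Phi(\nu')\mid x\bigr]\\
&\le\nu(g)\Bigl(E[\Phi(\nu')\mid x]+\frac{2W_g}{b}\,M\,w_g(x)\Bigr).
\end{align*}
Integrate over $x\le\theta$ and use \eqref{eq:pivot}, \eqref{eq:drift} and $2W_g/b\le1/20$. This yields
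\[
E\bigl[\nu'(g)\Phi(\nu')\ind{x\le\theta}\bigr]\le\nu(g)\bigl(\Phi(\nu)-\Xi/20\bigr).
\]
Multiplying by $a_j$ and using \eqref{eq:pivot} again, we obtain
\[
E[a_{j+1}\nu_{j+1}(g)\Phi(\nu_{j+1})]\le E[a_j\nu_j(g)\Phi(\nu_j)]-E[\xi_{g,j}]/20 .
\]
The lemma follows by summing over $j$, because $\nu_0(g)=1$ and $\Psi(s,t)\le s$ implies $\Phi(\nu_0)\le\sum_kh(k)=H_g$.
\end{proof}

\begin{lemma}\label{lem:sweep}
If $b\ge80D$, then the probability that a sweep draws no reward above $\theta$ is at most
\[
\frac12+\frac{120D}{b}+K\Bigl(\frac23\Bigr)^L .
\]
\end{lemma}
\begin{proof}
Let $\Good'=\{g\in\Good:W_g\le2D\}$. Lemma~\ref{lem:levels} applies to each arm of $\Good'$. Every other good arm has $H_g\ge rW_g>2rD$, so
\[
\lambda:=\sum_{g\in\Good'}\frac1{H_g}\ge\frac1{2D}.
\]
Define $Z_j=\sum_{g\in\Good'}\nu_j(g)/H_g$ and $f(z)=\lambda/(\lambda+z)$. Then $f(Z_0)=1/2$.

Condition on a past with $a_j=1$ and on a level $x_j\le\theta$. Let $Z_j-\alpha_j$ and $v_j$ be the conditional mean and variance of $Z_{j+1}$. In all other cases set $\alpha_j=v_j=0$. By Lemma~\ref{lem:phase}, $0\le\alpha_j\le Z_j$. Using $(1-q)^b\le1/(bq)$ and $M_j>r$, we get
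\[
\alpha_j\le\sum_{g\in\Good'}\frac{\nu_j(g)w_g(x_j)}{bH_g}\le\frac1{br}\sum_{g\in\Good'}\frac{\xi_{g,j}}{H_g}.
\]
Since $Z_{j+1}$ is a sum of $b$ conditionally i.i.d.\ terms,
\[
v_j\le b\Bigl(\frac{M_j}b\Bigr)^2\sum_{g\in\Good'}\frac{\nu_j(g)}{M_j}\,\frac{2w_g(x_j)}{H_g^2}=\frac2b\sum_{g\in\Good'}\frac{\xi_{g,j}}{H_g^2}.
\]
Lemma~\ref{lem:levels} therefore gives
\begin{equation}\label{eq:sums}
\sum_jE[\alpha_j]\le\frac{20}b,\qquad\sum_jE[v_j]\le\frac{40\lambda}b .
\end{equation}
For $z,z'\ge0$ we have the identity
\[
f(z')=f(z)-\frac{\lambda(z'-z)}{(\lambda+z)^2}+\frac{\lambda(z'-z)^2}{(\lambda+z)^2(\lambda+z')}.
\]
Under the same conditioning, the mean of $f(Z_{j+1})$ is thus at most
\begin{equation}\label{eq:f}
f(Z_j)+\frac{\lambda\alpha_j+\alpha_j^2+v_j}{(\lambda+Z_j)^2}\le f(Z_j)+\frac{\alpha_j}\lambda+\frac{v_j}{\lambda^2}.
\end{equation}

Let $c_j$ be the indicator that $j$ is the first index with $M_j\le r$ and that no reward above $\theta$ was drawn before phase $j$. Then $a_0+c_0=1$ and $a_{j+1}+c_{j+1}\le a_j\ind{x_j\le\theta}$. By \eqref{eq:f},
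\[
E[(a_{j+1}+c_{j+1})f(Z_{j+1})]\le E[a_jf(Z_j)]+E[\alpha_j]/\lambda+E[v_j]/\lambda^2 .
\]
Summing and applying \eqref{eq:sums}, we obtain
\begin{equation}\label{eq:stop}
\sum_{j=0}^LE[c_jf(Z_j)]\le\frac12+\frac{60}{b\lambda}\le\frac12+\frac{120D}b .
\end{equation}

Suppose that $c_j=1$ and $M_j>0$. Each of the $b$ initial samples in step 6 exceeds $\theta$, independently, with probability at least
\[
\sum_{g\in\Good'}\frac{\nu_j(g)}{M_jW_g}\ge\sum_{g\in\Good'}\frac{\nu_j(g)}{rW_g}\ge Z_j .
\]
As $b\lambda\ge1$, phase $j$ fails with probability at most $e^{-bZ_j}\le1/(1+bZ_j)\le f(Z_j)$. If $M_j=0$, then $f(Z_j)=1$ and the same bound holds. Hence \eqref{eq:stop} bounds the probability that the sweep fails and $M_j\le r$ for some $j\le L$. Any other failure has $M_L>r\ge1$, which has probability at most $E[M_L]\le K(2/3)^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:phase} and Markov's inequality, a sweep is aborted with probability at most $1/12$. By Lemma~\ref{lem:sweep}, a sweep of size $b\ge1440D$ therefore fails with probability at most $\frac12+\frac3{12}=\frac34$. All $R$ sweeps of that size fail with probability at most $(3/4)^R\le\delta$.

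Let $b_0$ be the least power of two that is at least $1440D$. Since $D\ge1$, we have $b_0\le2880D$. The sweeps of sizes up to $b_0$ use at most $n_0=96b_0(L+1)R$ samples. Thus $N_\delta\le n_0=O(D\ln K\ln(1/\delta))$. In the same way, $P(\tau>2^in_0)\le\delta^{i+1}$ for all $i\ge0$. For $\delta=1/4$ this gives $E[\tau]\le n_0+\sum_{i\ge0}2^in_04^{-i-1}=\frac32n_0$.
\end{proof}

\section{Comparison with the Multi-Arm and Unified-Arm Approaches}\label{sec:comp}

\subsection{A Known Number of Optimal Arms}
The logarithm in Theorem~\ref{thm:log} is a cost of not knowing how many arms are good. If $m$ is known, one can run a variant of the Maximal Eliminator of \cite{DS15} on about $K/m$ random arms. This is the standard subsampling device of \cite{KJ,ZN}, and it reduces the overhead to a double logarithm.

\begin{proposition}\label{prop}
Let $K\ge16$ and $\delta\le1/2$. Under Assumption~\ref{ass}, an algorithm that is given $m$, $G$, $\epsilon$ and $\delta$ can guarantee $N_\delta=O\bigl(2^\beta\,(H/m)\ln\ln K\,\ln(1/\delta)\bigr)$.
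\end{proposition}

The proof is in Appendix C. By Theorem~\ref{thm:log}(a), this guarantee is impossible when $m$ is unknown and $\epsilon\le\frac12\epsilon_0K^{-1/\beta}$.

\subsection{Comparison and Examples}
Fast discovery is compatible with the PAC guarantees of \cite{DS15}. Interleave Max-CB, the unified-arm algorithm and Algorithm~\ref{alg}, each with confidence parameter $\delta/3$, and stop when either of the first two stops. The probability of stopping before discovery is at most $2\delta/3$, so the combination is $(\epsilon,\delta)$-correct. Its sample complexity is at most three times that of the better of the first two components. One more union bound gives
\[
N_\delta=O\bigl(\min(U,\ D\ln K)\ln(1/\delta)\bigr).
\]

In the examples, $A=\beta=1$, $\epsilon_0=1/4$, and $1/\epsilon$ is a large integer.

\begin{example}[The two gains multiply]\label{ex:one}
Let $K=\epsilon^{-2}$. Let $m=\epsilon^{-1}$ randomly placed arms be uniform on $[1,2]$, and let the others be uniform on $[0,1]$. Then $H\le5\epsilon^{-2}$ and $D\le5\epsilon^{-1}$. A sample from an arm that is chosen without regard to the observed rewards passes the target with probability $\epsilon^2$. The first $K$ samples of all three algorithms in \cite{DS15} are of this kind, so each has $N_{1/2}\ge\epsilon^{-2}/2$. Algorithm~\ref{alg} has $N_{1/2}=O(\epsilon^{-1}\ln(1/\epsilon))$.
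\end{example}

\begin{example}[Counting the good arms is not enough]\label{ex:two}
Let $K=\epsilon^{-4}$ and $r=\epsilon^{-3}$. One arm is optimal, $r-1$ arms have maximum $\theta+\epsilon^2$, and the rest have maxima below $\theta-1$. Then $H\asymp\epsilon^{-4}$, and $H_g\asymp\epsilon^{-5}$ for the other good arms. Hence $D\asymp\epsilon^{-2}$, while $U\asymp\epsilon^{-3}$. Dividing $H$ by the number of arms with gap at most $\epsilon/2$ gives order $\epsilon^{-4}$, which is too large by Theorem~\ref{thm:alg}. Dividing it by the number of good arms gives order $\epsilon^{-1}$, which is too small by Theorem~\ref{thm:profile}.
\end{example}

\section{Conclusion}\label{sec:conc}
The gains of the multi-arm and unified-arm approaches multiply, and the optimal worst-case price of obtaining both is of order $\ln K$. Knowledge of the tail bound, of the accuracy, or of the numerical values of the rewards changes this price only by a constant factor.

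We have not optimized the constants, and those in the lower bounds depend on $\beta$. The sharp constant in Corollary~\ref{cor} remains open. Algorithm~\ref{alg} also takes $\delta$ as an input, and we do not know whether one algorithm can satisfy the same bound for all $\delta$ at once.

\section{Appendix A}
\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Number the arms so that $\mu_1^*\ge\dots\ge\mu_K^*$. Then $\Good=\{1,\dots,r\}$ and $H_1\le\dots\le H_r$.

\emph{The distributions.} Put $u_k=G(2|\mu_k^*-\theta|)$ and
\[
z(u)=\begin{cases}\theta-\frac12(u/A)^{1/\beta}&\text{if }u\le G(\epsilon_0),\\ \min(\theta,\mu_K^*)-1&\text{otherwise.}\end{cases}
\]
With $\zeta$ uniform on $(0,1)$, let $X_k=\mu_k^*$ if $\zeta\le u_k$, and $X_k=z(\zeta)$ otherwise.

We have $z(u)\le\mu_k^*$ whenever $u>u_k$. Either $u_k>0$, or $\mu_k^*=\theta=z(0)$. In both cases the maximal reward of arm $k$ is $\mu_k^*$.

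To verify Assumption~\ref{ass} it suffices to take $0<x\le\epsilon_0$. If $x\le2|\mu_k^*-\theta|$, then the atom at $\mu_k^*$ has mass at least $G(x)$. Otherwise $\mu_k^*-x<\theta-x/2$. On the event $\zeta\le G(x)$ we then have $z(\zeta)\ge\theta-x/2$, and so $X_k>\mu_k^*-x$.

\emph{Exchanging two labels.} We may assume that the algorithm never stops. Generate the reward at step $t$ from a fresh uniform variable $\zeta_t$. Let $k_t$ be the true index of the arm sampled at that step, and let $n_k$ be the number of samples of arm $k$ in the first $n$ steps. For $g\in\Good$ let $\mathcal E_g=\{\tau\le n,\ k_\tau=g\}$. We claim that for every arm $k$,
\begin{equation}\label{eq:swap}
P(\mathcal E_g)\le2\max(u_g,u_k)\,E[n_k].
\end{equation}
For $k=g$ this holds because each sample of $g$ passes the target with probability $u_g$.

For $k\ne g$, put $v=\max(u_g,u_k)$, and let $\rho$ be the first $t$ with $k_t\in\{g,k\}$ and $\zeta_t\le v$. Then $\mathcal E_g\subseteq\{\rho\le n\}$. Exchange the labels of $g$ and $k$, keeping the variables $\zeta_t$ and the algorithm's random seed fixed. This preserves the law of the labeling. Before time $\rho$, a sample from either of the two arms equals $z(\zeta_t)$. The two runs therefore have the same $\rho$ and select the same labels up to and including that step. Hence $P(\rho\ge t,k_t=g)=P(\rho\ge t,k_t=k)$, and
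\[
P(\rho\le n)=v\sum_{t\le n}P\bigl(\rho\ge t,\ k_t\in\{g,k\}\bigr)\le2vE[n_k].
\]
This proves \eqref{eq:swap}.

\emph{Summing over the arms.} Let $\bar g=\min(g,\lceil r/2\rceil)$. For $k\ge\bar g$, both $|\mu_g^*-\theta|$ and $|\mu_k^*-\theta|$ are at most $\mu_{\bar g}^*-\min(\mu_k^*,\theta)$. By \eqref{eq:swap},
\[
P(\mathcal E_g)\,w_{\bar g}\bigl(\min(\mu_k^*,\theta)\bigr)\le2^{\beta+1}E[n_k].
\]
The indices $k\ge\bar g$ include every arm that is not good and at least half of the good arms. All good arms contribute equally to $H_{\bar g}$, so summing over these indices gives $P(\mathcal E_g)H_{\bar g}/2\le2^{\beta+1}n$. Since $H_g$ is nondecreasing in $g$, we have $\sum_{g\le r}1/H_{\bar g}\le2/D$. Therefore $P(\tau\le n)=\sum_gP(\mathcal E_g)\le2^{\beta+3}n/D$.

The last claim of the theorem follows by taking $n$ to be the largest value of $N_\delta$ over the labelings.
\end{proof}

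\section{Appendix B}
\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $J=\lfloor\log_8(K/2)\rfloor\ge1$. Since $K<2\cdot8^{J+1}$, we have $J\ge\frac15\ln K$. Let $K'$ be the power of two in $(K/4,K/2]$, so that $8^J\le K'$. For $0\le j\le J$ define
\[
\eta=\min\bigl(\epsilon,\tfrac12\epsilon_04^{-J/\beta}\bigr),\qquad d_j=\eta\,4^{(J-j)/\beta},\qquad p_j=G(2d_j).
\]
As $2d_0\le\epsilon_0$, we have $p_j=4^{-j}p_0\le1/2$ and $G(d_j)=2^{-\beta}p_j$.

Partition the arms into groups $I_0,\dots,I_J$ with $|I_j|=2^{-j}K'$ for $j\ge1$. Then $K'\le|I_0|\le4K'$. Put
\[
m_j=2^{J+j},\qquad B=\frac{K'}{2^Jp_0},\qquad\bar D=6\cdot4^\beta B .
\]
For $1\le j\le J$ these definitions give $m_j\le|I_j|$ and
\begin{equation}\label{eq:rates}
\frac{m_jp_j}{|I_j|}=\frac1B,\qquad\frac{p_0}{|I_0|}\le\frac1{JB},\qquad\frac1{p_J}\le B .
\end{equation}
Splitting the following sum into $l=0$, $1\le l\le j$ and $l>j$, we also get
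\begin{equation}\label{eq:stair}
\sum_{l=0}^J\frac{|I_l|}{p_{\min(l,j)}}\le\frac{K'}{p_0}\bigl(4+(2^{j+1}-2)+2^j\bigr)\le4Bm_j .
\end{equation}

\emph{The base instance.} Every arm in $I_l$ returns the constant $-d_l$, so Assumption~\ref{ass} holds. There are $|I_J|\ge m_J$ optimal arms. An arm $k\in I_l$ has $\max(\epsilon,\Delta_k)\ge\max(\eta,d_l-\eta)\ge d_l/2$, so it contributes at most $4^\beta/p_l$ to $H$. By \eqref{eq:stair} with $j=J$, we have $D\le H/m_J\le\bar D$.

\emph{The alternatives.} An alternative is specified by an index $j\in\{1,\dots,J\}$, a set $S\subseteq I_j$ of size $m_j$, and an arm $s\in I_0$. It differs from the base instance as follows.
\begin{itemize}
\item Each arm of $S$ returns $d_j$ with probability $p_j$, and $-d_j$ otherwise.
\item Arm $s$ returns $d_j-\eta+\epsilon$ with probability $p_0$, and $-d_0$ otherwise.
\end{itemize}
Thus $\mu^*=d_j-\eta+\epsilon$ and $\theta=d_j-\eta\ge0$, and the good arms are $S\cup\{s\}$. Every raised reward passes the target, and no base reward does. If $\epsilon\le\frac12\epsilon_0K^{-1/\beta}$, then $\eta=\epsilon$ and all good arms are optimal.

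The arms of $S$ satisfy Assumption~\ref{ass} because $p_j=G(2d_j)$. For arm $s$ we need $p_0\ge G(\mu^*+d_0)$. If $\eta=\epsilon$, this follows from $\mu^*+d_0\le2d_0$. If $\eta<\epsilon$, then $2d_0=\epsilon_0$ and $p_0$ is the largest value of $G$.

Now fix $g\in S$. Each of the $m_j+1$ good arms contributes $1/G(\eta)=2^\beta/p_J\le2^\beta B$ to $H_g$. Any other arm, say in $I_l$, contributes $1/G(d_j+d_l)\le2^\beta/p_{\min(l,j)}$. By \eqref{eq:stair}, $H_g\le6\cdot2^\beta Bm_j$. There are $m_j$ such arms $g$, so $D\le\bar D$. Every alternative therefore belongs to $\mathcal C(\bar D)$.

\emph{The probability of missing the target.} Consider an algorithm that stops on the base instance after $T$ samples, of which $n_k$ are from arm $k$. Write $E_0$ for expectation in this run, which depends only on the random seed. Under the alternative $(j,S,s)$, the same run occurs if none of its samples is raised, and the target is then missed. Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, this has probability
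\[
E_0\Bigl[(1-p_0)^{n_s}\prod_{k\in S}(1-p_j)^{n_k}\Bigr]\ge E_0\Bigl[\exp\Bigl(-2p_0n_s-2p_j\sum_{k\in S}n_k\Bigr)\Bigr].
\]
Choose $j$ uniformly, and then $S$ and $s$ uniformly. By \eqref{eq:rates}, the average of $p_0n_s+p_j\sum_{k\in S}n_k$ over these choices is at most $T/(JB)$. By Jensen's inequality, some alternative has a miss probability of at least
\begin{equation}\label{eq:miss}
\exp\bigl(-2E_0[T]/(JB)\bigr).
\end{equation}

For part (b), correctness forces \eqref{eq:miss} to be less than $\delta$, so $E_0[T]\ge\frac12JB\ln(1/\delta)$. For part (a), truncate the algorithm at the largest integer $n<\frac12JB\ln(1/\delta)$. By \eqref{eq:miss}, some alternative has $P(\tau>n)>\delta$, and hence $N_\delta\ge n+1\ge\frac12JB\ln(1/\delta)$. Both parts follow, since $\frac12JB\ge c_\beta\bar D\ln K$.
\end{proof}

\section{Appendix C}
\begin{proof}[Proof of Proposition~\ref{prop}]
Let $I=\lfloor\log_2\min(K,G(\epsilon_0)/G(\epsilon))\rfloor$ and $a=\ln(8(I+1))=O(\ln\ln K)$. For $0\le i\le I$ put $\epsilon_i=2^{i/\beta}\epsilon$, so that $G(\epsilon_i)=2^iG(\epsilon)$.

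One trial draws $\lceil K/m\rceil$ arms uniformly with replacement and treats them as distinct candidates. For $i=I,I-1,\dots,0$, it samples each remaining candidate $\lceil a/G(\epsilon_i)\rceil$ times. It then discards the candidates whose best reward is at most $V-\epsilon_i$, where $V$ is the best reward of the trial so far.

Let $h(k)=1/G(\max(\epsilon,\Delta_k))$, and regard all rewards as drawn in advance. With probability at least $1-e^{-1}-\frac18-\frac18>\frac13$, the following three events all occur.
\begin{itemize}
\item Some candidate is optimal.
\item The first optimal candidate exceeds $\mu^*-\epsilon_i$ in round $i$, for every $i$. This fails with probability at most $(I+1)e^{-a}=1/8$.
\item The sum of $h$ over the candidates is at most $16H/m$. Its mean is at most $2H/m$, so Markov's inequality applies.
\end{itemize}
On these events the first optimal candidate is never discarded, and it passes the target by round $0$. A candidate $k$ that survives round $i$ has $\Delta_k<2\epsilon_i$, so $1/G(\epsilon_i)\le2^\beta h(k)$. The round lengths grow geometrically, so this candidate uses $O(2^\beta a\,h(k))$ samples after the first round. The first round uses $O(aH/m)$ samples in total, because
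\[
\frac1{G(\epsilon_I)}\le2\max\Bigl(\frac1{KG(\epsilon)},\frac1{G(\epsilon_0)}\Bigr)\le\frac{2H}K .
\]
A trial therefore passes the target within $O(2^\beta aH/m)$ samples with probability at least $1/3$. Interleaving $\lceil3\ln(1/\delta)\rceil$ independent trials proves the claim.
\end{proof}

\end{document}
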